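# Covering and packing mixed-integer linear programs with uniform bounds: How large must a perfect formulation be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perfect formulations of covering and packing problems with $n$ items, $m$ constraints and semi-continuous variables whose bounds are the same for all items. For a single constraint, we prove that the convex hull has worst-case extension complexity $\Theta(n^2)$. The best previous formulation had size $O(n^3)$. For the assignment variant with $m$ constraints, we give a formulation of size $O(mn(n+1)^m)$ and prove a lower bound of $n^{m-1-\epsilon}$ for every $\epsilon>0$. This determines the exponent up to an additive constant. For the covering problem, two distinct capacities already force size $n^{m-2-\epsilon}$. Both bounds are unconditional and hold even if the formulation may depend on the unit costs. We also show that both cases are W[1]-hard in $m$, whereas the covering problem with uniform bounds is fixed-parameter tractable.

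## 1 Introduction

We consider two mixed-integer linear programs studied by Grobben, Moura and Yaman (2025). Write $[n]=\{1,\dots,n\}$. The covering problem P is

$$
\begin{aligned}
\min\;& \sum_{i\in[n]}\sum_{j\in[m]} v_{ij}x_{ij}+\sum_{i\in[n]} f_iy_i\\
\text{s.t. }& \sum_{i\in[n]}x_{ij}\ge d_j &&\forall j\in[m],\\
& \ell_{ij}y_i\le x_{ij}\le c_{ij}y_i,\quad y_i\in\{0,1\} &&\forall i\in[n],\ j\in[m].
\end{aligned}
$$

It models a buyer who selects suppliers for $m$ products under minimum and maximum order quantities. The assignment variant Q, a packing problem, is

$$
\begin{aligned}
\max\;& \sum_{i\in[n]}\sum_{j\in[m]} (v_{ij}x_{ij}+f_{ij}y_{ij})\\
\text{s.t. }& \sum_{i\in[n]}x_{ij}\le d_j &&\forall j\in[m],\\
& \sum_{j\in[m]}y_{ij}\le 1 &&\forall i\in[n],\\
& \ell_{ij}y_{ij}\le x_{ij}\le c_{ij}y_{ij},\quad y_{ij}\in\{0,1\} &&\forall i\in[n],\ j\in[m].
\end{aligned}
$$

All data are nonnegative integers, with $\ell\le c$ and $d>0$. We call the bounds *uniform* if $\ell_{ij}=\ell_j$ and $c_{ij}=c_j$ for all $i$ and $j$.

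Let $X$ be the feasible set of either problem. A *formulation* is a polyhedron together with an affine map to the $(x,y)$-space, and its *size* is its number of inequalities. It is *perfect* if its image is $\operatorname{conv}(X)$. The extension complexity $\operatorname{xc}$ of a polytope is the least size of a formulation whose image is that polytope.

We also use a weaker requirement. A formulation is *exact for $v$* if, with these unit costs, it gives the correct optimal value for every real $f\ge0$. A perfect formulation is exact for every $v$.

Grobben et al. (2025) decompose P and Q into $O(n^m)$ knapsack-type problems. For each constraint they guess the one item whose amount may lie strictly between its bounds. We call this item the *pivot*. For $m=1$ and uniform bounds, the decomposition gives them a formulation of size $O(n^3)$, written after sorting the items by unit cost.

Uniform bounds take the subset-sum difficulty out of the knapsack problems. It is therefore natural to ask whether they also make the factor $n^m$ unnecessary. *With uniform or nearly uniform bounds, how large must a perfect formulation be?*

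Earlier polyhedral work on uniform bounds concerns $m=1$ and the original variables. Padberg, Van Roy and Wolsey (1985) treat the case $\ell=0$, and Constantino (1998) treats the case $c\ge d$. For arbitrary bounds, Q contains unary bin packing, which is W[1]-hard in the number of bins (Jansen, Kratsch, Marx and Schlotter, 2013). That reduction needs many item sizes and does not apply to uniform bounds.

Gajarský, Hliněný and Tiwary (2018) exclude formulations of fixed-parameter size for independent sets of a given cardinality. General lower-bound methods, such as those of Kothari, Meka and Raghavendra (2017) and Pelleriti and Pokutta (2026), lose a constant factor in the exponent. Deciding whether the exponent $m$ is needed requires an argument without this loss.

### Contributions

In Section 2 we give a perfect formulation of size $O(mn(n+1)^m)$ for Q with uniform bounds. For $m=1$, the construction also applies to P. It has size $O(n^2)$ and does not depend on the objective. We prove that no perfect formulation has smaller order in the worst case.

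Section 3 shows that pivots can act as prices whose pairwise sums or differences are recorded by the other items. As a consequence, the following two cases are W[1]-hard in $m$:

- Q with $\ell_{ij}=1$ and a single capacity $c$;
- P with $\ell_{ij}=0$ and suppliers of two sizes, $c_{ij}=c_i\in\{1,c\}$.

Neither case can be simplified much further. With uniform bounds, Q is a network flow problem if $\ell=0$ or $\ell=c$, and P is always fixed-parameter tractable (Proposition A.2).

Section 4 contains the main result. For fixed $m$ and $\epsilon>0$, the worst-case size of a perfect formulation of Q with uniform bounds lies between

$$n^{m-1-\epsilon}\qquad\text{and}\qquad O(n^{m+1}).$$

For P with two sizes, and with bounds and demands at most $n$, it lies between $n^{m-2-\epsilon}$ and $O(n^{m+2})$. These two lower bounds hold even for formulations that are exact for just one suitably chosen vector $v$.

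Section 5 lists open questions. The appendix proves two complementary upper bounds by standard methods.

## 2 Perfect formulations for uniform bounds

In place of the pivots, we guess how many items each constraint receives. What remains is a flow problem. Aardal, van den Berg, Gijswijt and Li (2015) use a similar reduction to transportation problems for facility location with uniform capacities.

**Theorem 2.1.** *Problem* Q *with uniform bounds has a perfect formulation of size $O(mn(n+1)^m)$.*

*Proof.* Take $b\in\{0,\dots,n\}^m$ with $\ell_jb_j\le d_j$ for all $j$. Let $X^b$ be the set of feasible points with $\sum_i y_{ij}=b_j$ for all $j$. If $c_j>\ell_j$, write
$$d_j-\ell_jb_j=a_j(c_j-\ell_j)+r_j,\qquad a_j\in\mathbb Z,\quad 0\le r_j<c_j-\ell_j .$$
Otherwise put $a_j=r_j=0$. Consider the following system, over all $i$ and $j$:

$$
\begin{gathered}
\sum_j y_{ij}\le1,\qquad \sum_i y_{ij}=b_j,\qquad \sum_i w_{ij}\le a_j,\qquad \sum_i w'_{ij}\le1,\\
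w_{ij},w'_{ij}\ge0,\qquad w_{ij}+w'_{ij}\le y_{ij},
\end{gathered}\tag{1}
$$

$$
\ell_jy_{ij}\le x_{ij}\le \ell_jy_{ij}+(c_j-\ell_j)w_{ij}+r_jw'_{ij}.\tag{2}
$$

We claim that it projects onto $\operatorname{conv}(X^b)$.

System (1) describes a network flow. Item $i$ supplies at most one unit. It sends $w_{ij}$, $w'_{ij}$ and $y_{ij}-w_{ij}-w'_{ij}$ to three nodes belonging to constraint $j$. These nodes have capacities $a_j$, $1$ and $\infty$, and they feed a sink with demand $b_j$. Hence (1) defines an integral polytope.

Given a solution of (1)–(2), write $(y,w,w')$ as a convex combination of integer solutions of (1). Complete each of them by placing every $x_{ij}$ at the same relative position in the interval (2) as in the given solution. The completed points project into $X^b$. The endpoints in (2) are linear, so the combination of the completed points is the given solution.

Conversely, fix a binary $y$ with counts $b$, and let $x$ be a vertex of its polytope of feasible amounts. Consider $j$ with $c_j>\ell_j$. At most $a_j$ of the amounts $x_{ij}$ equal $c_j$. At most one lies strictly between $\ell_j$ and $c_j$. If one does, constraint $j$ is tight and that amount equals $\ell_j+r_j$. Thus $(x,y)$ extends to a solution of (1)–(2), which proves the claim.

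By Balas (1998), the convex hull of a union of nonempty polytopes with formulations of sizes $s_1,s_2,\dots$ has a formulation of size $\sum_t(s_t+1)$. There are at most $(n+1)^m$ sets $X^b$, each with a formulation of size $O(mn)$. ∎

If $\ell_j=0$, then $a_j$ and $r_j$ do not depend on $b_j$, and the equation $\sum_iy_{ij}=b_j$ can be dropped. If $\ell_j=c_j>0$, it can be replaced by $\sum_iy_{ij}\le\lfloor d_j/c_j\rfloor$. Only constraints with $0<\ell_j<c_j$ therefore require enumeration.

Our lower bounds use the fact that $\operatorname{xc}$ does not increase under taking faces or affine images. They also use the following lemma, in which a *rectangle* is the product of a set of rows and a set of columns.

**Lemma 2.2** (Yannakakis, 1991; see also Fiorini, Kaibel, Pashkovich and Theis, 2013). *Consider a matrix whose columns are points of a polytope $D$, whose rows are affine functions that are nonnegative on $D$, and whose entries are the function values. Its positive entries can be covered by $\operatorname{xc}(D)+1$ rectangles that contain no zero entry.*

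**Theorem 2.3.** *For $m=1$ and uniform bounds, both* P *and* Q *have perfect formulations of size $O(n^2)$. If $\ell=1$ and $c=d=\lfloor n/2\rfloor+1$, every perfect formulation of either problem has size at least $\lfloor n/2\rfloor^2-1$.*

*Proof.* For Q, the upper bound is Theorem 2.1. For P, fix $\sum_iy_i=b$ and substitute $x_i'=(\ell+c)y_i-x_i$. This preserves the bounds and turns the demand constraint into $\sum_i x_i'\le(\ell+c)b-d$. The same proof then applies.

For the lower bound, let $N=\lfloor n/2\rfloor$. We work in the face $\sum_ix_i=d$, which is common to both convex hulls. For $g\in\{N+1,\dots,2N\}$ and $t\in[N]$, let $p^{gt}$ be the point that selects items $1,\dots,t$ with amount $1$ and item $g$ with amount $d-t$. Define
$$h^{gt}(x,y)=(d-t+1)y_g+\sum_{i<t}(1-y_i)-x_g .$$
This function is nonnegative on the face. Indeed, $y_g=0$ gives $x_g=0$, and $y_g=1$ gives $x_g\le d-\sum_{i<t}y_i$. Direct substitution yields
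$$
h^{gt}(p^{g't'})=\begin{cases}\max\{0,\;t'-t+1\}&\text{if }g=g',\\ \max\{0,\;t-1-t'\}&\text{if }g\ne g'.\end{cases}
$$
In particular, the $N^2$ diagonal entries equal $1$.

Take $(g,t)\ne(g',t')$ with $t\le t'$. If $g\ne g'$, then $h^{gt}(p^{g't'})=0$. If $g=g'$, then $h^{gt'}(p^{gt})=0$. So no rectangle without zeros contains two diagonal entries, and Lemma 2.2 gives the bound. ∎

## 3 Encoding prices in optimal solutions

A pivot absorbs whatever the other items leave of $d_j$, so its unit cost acts as a price for constraint $j$. We now build instances whose optimal solutions choose these prices freely from given lists and record their pairwise sums or differences.

Fix a sign $\theta\in\{-1,1\}$ and integers $k,N\ge1$, with $k\ge2$ if $\theta=1$. Put $\kappa=k+1$ and $H=\kappa N$. Let $T_1,\dots,T_k\subseteq\{0,\dots,N\}$ be nonempty, let $T_\kappa=\{-kN,\dots,0\}$, and define
$$\Pi=\Big\{\pi\in T_1\times\dots\times T_\kappa:\ \sum_j\pi_j=0\Big\}.$$
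Every element of $T_1\times\dots\times T_k$ has a unique extension to an element of $\Pi$. Moreover, $|\pi_i+\theta\pi_j|\le H$ for $i<j$.

Consider binary variables $s_{ijh}$ for $1\le i<j\le\kappa$ and $-H<h\le H$. We say that $s$ *encodes* $\pi$ if $s_{ijh}=1$ exactly when $h\le\pi_i+\theta\pi_j$. For any binary $s$, put
$$\sigma_{ij}=\sum_hs_{ijh}-H,\qquad \lambda_j=\sum_{i>j}\sigma_{ji}+\theta\sum_{i<j}\sigma_{ij}.$$
Then $|\lambda_j|\le kH$. Finally, define
$$\Phi(s,\pi)=\sum_{i<j}\Big(H^2+\sum_h(2h-1)s_{ijh}\Big)-2\sum_j\pi_j\lambda_j+(k-\theta)\sum_j\pi_j^2 .$$

**Lemma 3.1.** *Let $\pi\in T_1\times\dots\times T_\kappa$ and let $s$ be binary. If $\theta=1$, assume that $\sum_{i<j}\sigma_{ij}=0$. Then $\Phi(s,\pi)\ge0$, with equality if and only if $\pi\in\Pi$ and $s$ encodes $\pi$.*

*Proof.* The numbers $2h-1$ increase with $h$. Hence $H^2+\sum_h(2h-1)s_{ijh}\ge\sigma_{ij}^2$, with equality if and only if $s_{ijh}=1$ exactly for $h\le\sigma_{ij}$.

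Let $A=\sum_{i<j}(\sigma_{ij}-\pi_i-\theta\pi_j)^2$ and $\rho=\sum_j\pi_j$. We have
$$\sum_{i<j}\sigma_{ij}(\pi_i+\theta\pi_j)=\sum_j\pi_j\lambda_j,\qquad \sum_{i<j}(\pi_i+\theta\pi_j)^2=(k-\theta)\sum_j\pi_j^2+\theta\rho^2 .$$
Therefore $\Phi\ge A-\theta\rho^2$, with the equality condition just stated. It remains to show that $A-\theta\rho^2$ is nonnegative and vanishes only if $A=\rho=0$.

This is clear for $\theta=-1$. For $\theta=1$, the $k(k+1)/2$ numbers $\sigma_{ij}-\pi_i-\pi_j$ sum to $-k\rho$. The Cauchy–Schwarz inequality then gives $A\ge\frac{2k}{k+1}\rho^2\ge\frac43\rho^2$. ∎

The *code* of $\pi\in\Pi$ is the binary vector $(s,z)$ in which $s$ encodes $\pi$ and, for $j\in[\kappa]$ and $t\in T_j$, $z_{jt}=1$ exactly when $t=\pi_j$.

**Proposition 3.2.** *In time polynomial in $k$ and $N$, one can construct*

*(a) for $\theta=1$, an instance of* P *with $m=k+2$, $\ell_{ij}=0$ and $c_{ij}=c_i\in\{1,c\}$, in which all bounds and demands are at most $n$;*

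*(b) for $\theta=-1$, an instance of* Q *with $m=k+1$, $\ell_{ij}=1$ and $c_{ij}=c$.*

*In both cases $n=O(k^3N)$, and all data are polynomially bounded in $n$. The variables $s_{ijh}$ and $z_{jt}$ occur among the $y$-variables and have positive objective coefficients. The $(s,z)$-parts of the optimal solutions are exactly the codes of the elements of $\Pi$.*

*Proof.* Let $c=2kH+2$. Both instances have a *unit item* $(i,j,h)$ for each variable $s_{ijh}$ and a *pivot item* $(j,t)$ for each variable $z_{jt}$. Thus $n=\kappa kH+\sum_j|T_j|$. We write $q$ for a generic item.

In each case we define an affine function $\Psi$ with integer coefficients that is nonnegative on $X$ and has the following properties.

1. If $\Psi=0$, then $\sum_tz_{jt}\ge1$ for all $j\in[\kappa]$. If also $\theta=1$, then $\sum_{i<j}\sigma_{ij}=0$.
2. If $\Psi=0$ and each $j\in[\kappa]$ has exactly one $\pi_j$ with $z_{j\pi_j}=1$, then $x_{(j,\pi_j),j}=kH+2-\lambda_j$.
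3. Every code extends to a feasible point with $\Psi=0$.

*Case (a).* Index the constraints by $0,1,\dots,\kappa$. Set $d_0=\binom\kappa2H$ and $d_j=c$ for $j\in[\kappa]$. Unit items have capacity $1$ and pivot items have capacity $c$. Since $\kappa\ge3$, these numbers are at most $n$.

Let $s$ and $z$ be the $y$-variables of the unit and pivot items, respectively. Put $J(i,j,h)=\{0,i,j\}$ and $J(j,t)=\{j\}$, and define
$$\Psi=\sum_j\Big(\sum_qx_{qj}-d_j\Big)+\sum_q\sum_{j\notin J(q)}x_{qj}+\sum_{q\text{ unit}}\ \sum_{j\in J(q)}(y_q-x_{qj}).$$

If $\Psi=0$, all demands are met with equality. Only unit items contribute to constraint $0$, and they contribute $\sum_{i<j}(\sigma_{ij}+H)$. To constraint $j\in[\kappa]$ they contribute $kH+\lambda_j$. The remainder $kH+2-\lambda_j$ lies in $[2,c]$ and comes from the items $(j,t)$. This gives properties 1 and 2. The same amounts give property 3, because a code has $\sum_{i<j}\sigma_{ij}=k\sum_j\pi_j=0$.

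*Case (b).* Index the constraints by $[\kappa]$, and let $j^+$ and $j^-$ be the cyclic successor and predecessor of $j$. Set $d_j=2kH+1+|T_{j^-}|$.

Let $s_{ijh}=y_{(i,j,h),i}$ and $z_{jt}=y_{(j,t),j}$. Put $J(i,j,h)=\{i,j\}$ and $J(j,t)=\{j,j^+\}$. Call a pair $(q,j)$ *rigid* if $j\in J(q)$ and the pair is not of the form $((j,t),j)$. Define
$$\Psi=\sum_j\Big(d_j-\sum_qx_{qj}\Big)+\sum_q\Big(1-\sum_jy_{qj}\Big)+\sum_q\sum_{j\notin J(q)}y_{qj}+\sum_{(q,j)\text{ rigid}}(x_{qj}-y_{qj}).$$

If $\Psi=0$, all constraints are tight, each item $q$ is assigned within $J(q)$, and each rigid assignment has amount $1$. The rigid assignments contribute
$$kH+\lambda_j+|T_{j^-}|-\sum_tz_{j^-t}\ <\ d_j$$
to constraint $j$. The remainder comes from the items $(j,t)$. When $\sum_t z_{j^-t}=1$, it equals $kH+2-\lambda_j\in[2,c]$. Properties 1–3 follow.

*The objective.* In both cases put $\Psi'=\sum_{j,t}z_{jt}-\kappa$ and
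$$\Phi'=\sum_{i<j}\Big(H^2+\sum_h(2h-1)s_{ijh}\Big)+\sum_{j,t}\Big(2t\,x_{(j,t),j}+\big((k-\theta)t^2-2t(kH+2)\big)z_{jt}\Big).$$
The function $\Phi'$ is affine. Under the hypotheses of property 2, it equals $\Phi(s,\pi)$.

Choose a polynomially bounded integer $W\ge\kappa+1$ that exceeds both $\max_X|\Phi'|$ and the absolute value of every coefficient of $\Phi'$. Define
$$\Gamma=W^2\Psi+W\Psi'+\Phi'.$$
Up to the constant term, we minimize $\Gamma$ in case (a) and maximize $-\Gamma$ in case (b).

For fixed $y$, the feasible amounts form an integral polytope, so it suffices to examine integer points.

- If $\Psi\ge1$, then $\Gamma>W^2-\kappa W-W\ge0$.
- If $\Psi=0$ and $\Psi'\ge1$, then $\Gamma>0$.
- Otherwise, property 1 gives $\Psi=\Psi'=0$, and property 2 gives $\Gamma=\Phi(s,\pi)$.

By Lemma 3.1 and property 3, the minimum of $\Gamma$ is $0$, and the $(s,z)$-parts of the minimizers are exactly the codes.

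It remains to check the signs of the objective coefficients. The functions $\Psi'$ and $\Phi'$ involve only $s$, $z$ and the variables $x_{(j,t),j}$. In case (a), all variables have nonnegative coefficients in $\Psi$. Those of $s$ and $x_{(j,t),j}$ are at least $1$, and $z$ has coefficient $1$ in $\Psi'$. In case (b), all variables have nonnegative coefficients in $-\Psi$, and those of $s$, $z$ and $x_{(j,t),j}$ are at least $1$. By the choice of $W$, all objective coefficients are nonnegative, and those of $s$ and $z$ are positive. ∎

**Theorem 3.3.** *Parameterized by $m$, the following problems are* W[1]*-hard, even with all numbers written in unary:* P *with $\ell_{ij}=0$ and $c_{ij}=c_i\in\{1,c\}$, and* Q *with $\ell_{ij}=1$ and $c_{ij}=c$.*

*Proof.* We reduce from the problem of finding a clique of size $k\ge2$ in a graph on $[\nu]$. Let $t_a=a+(2\nu+1)a^2$, and set $T_1=\dots=T_k=\{t_a:a\in[\nu]\}$.

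The sum $t_a+t_{a'}$ determines $a+a'$ and $a^2+a'^2$, and hence the multiset $\{a,a'\}$. It follows that a nonzero difference $t_a-t_{a'}$ determines $(a,a')$. Let $g(h)=0$ if $h=t_a+\theta t_{a'}$ for some adjacent vertices $a,a'$, and let $g(h)=1$ otherwise. Then $g(t_a+\theta t_{a'})=0$ if and only if $a$ and $a'$ are adjacent.

Take the instance of Proposition 3.2 and define
$$\Theta=\sum_{i<j\le k}\Big(g(-H)+\sum_h\big(g(h)-g(h-1)\big)s_{ijh}\Big).$$
We have $\Theta\ge-n$ on $X$. At the code of $\pi$, we have $\Theta=\sum_{i<j\le k}g(\pi_i+\theta\pi_j)$. Hence the minimum of $(n+1)\Gamma+\Theta$ is $0$ if the graph has a $k$-clique, and is at least $1$ otherwise. Replacing $\Gamma$ by this function keeps the objective coefficients nonnegative, and $m\le k+2$. ∎

Let $Z$ denote the convex hull of the codes. The next corollary transfers lower bounds from $Z$ to our two problems.

**Corollary 3.4.** *Let $v$ be the unit costs of an instance from Proposition 3.2. Every formulation that is exact for $v$ has size at least $\operatorname{xc}(Z)$.*

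*Proof.* Let $f$ be the fixed costs of the instance, and let $\Delta$ be any vector supported on the $(s,z)$-coordinates. For small $|\alpha|$ we have $f+\alpha\Delta\ge0$. For these costs, the formulation and $\operatorname{conv}(X)$ give the same finite optimal value.

In a linear program, the right derivative of this value at $\alpha=0$ is the optimum of $\Delta$ over the optimal face. Thus the projection of the formulation's optimal face to the $(s,z)$-coordinates has the same support function as $Z$, and so equals $Z$. ∎

## 4 Lower bounds with exponent $m-O(1)$

The proof of Theorem 3.3 recovers two prices from their sum or difference. This limits the lists to $O(\sqrt N)$ elements, so it cannot give an exponent above $k/2$. We now use lists of nearly $N$ elements and work directly with sums and differences.

Fix $k$, $\theta$ and a prime $p$. Let $\mathcal F$ be the set of linear forms
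$$\zeta\mapsto\zeta_i\quad(i\in[k]),\qquad\qquad \zeta\mapsto\zeta_i+\theta\zeta_j\quad(1\le i<j\le k).$$
We apply these forms to $k$-tuples over any $\mathbb F_p$-vector space.

Let $Y$ be a finite $\mathbb F_p$-vector space. For $\pi\in Y^k$, define $e(\pi)\in\{0,1\}^{\mathcal F\times Y}$ by setting $e(\pi)_{\varphi,t}=1$ exactly when $\varphi(\pi)=t$. Put
$$D(Y)=\operatorname{conv}\{e(\pi):\pi\in Y^k\}.$$
This polytope has $|Y|^k$ vertices. We will show that listing them is an almost optimal formulation.

The first lemma constructs a valid inequality that is slack at one point but tight in every direction from it. It plays the role of the unique disjointness inequalities of Fiorini, Massar, Pokutta, Tiwary and de Wolf (2015). For $w\in\mathbb F_p^k$ and a vector $u$, write $w\otimes u=(w_1u,\dots,w_ku)$.

**Lemma 4.1.** *For every integer $L\ge1$ there are a finite $\mathbb F_p$-vector space $G$ and functions $g_\varphi\colon G\to\mathbb R$ such that*
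$$F(\zeta)=1+\sum_{\varphi\in\mathcal F}g_\varphi(\varphi(\zeta))$$
*has the following properties.*

*(i) $F\ge0$ on $G^k$, and $F(0)=1$.*

*(ii) For every nonzero $w\in\mathbb F_p^k$, every subspace of $G$ of codimension at most $kL$ contains a vector $u$ with $F(w\otimes u)=0$.*

*Proof.* Let $G=\mathbb F_p^r$. For each nonzero $w\in\mathbb F_p^k$, draw a list $U_w$ of $r^2$ uniform vectors of $G$, with all draws independent.

The probability that some three drawn vectors are linearly dependent is at most $(p^kr^2)^3p^{3-r}$. The probability that some $U_w$ misses some subspace of codimension at most $kL$ is at most $p^k\,p^{kLr}(1-p^{-kL})^{r^2}$. Both bounds tend to $0$ as $r\to\infty$. Fix $r$ and an outcome in which neither event occurs.

For $w\ne0$, let $\eta(w)\ge1$ be the number of forms $\varphi\in\mathcal F$ with $\varphi(w)\neq0$. Define
$$
g_\varphi(t)=\begin{cases}0&\text{if }t=0,\\ -1/\eta(w)&\text{if }t=\varphi(w)u\ne0\text{ for some }w\text{ and }u\in U_w,\\ |\mathcal F|&\text{otherwise.}\end{cases}
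$$
This is well defined because no two drawn vectors are parallel. Clearly $F(0)=1$. Also $F(w\otimes u)=0$ for $u\in U_w$, which proves (ii).

It remains to prove $F(\zeta)\ge0$ for $\zeta\ne0$. If some term equals $|\mathcal F|$, this holds because all other terms are at least $-1$. Otherwise every $\varphi(\zeta)$ is a multiple of a drawn vector.

Suppose that $\zeta_i$ and $\zeta_j$, with $i<j$, are nonzero multiples of different drawn vectors. Since $\zeta_i+\theta\zeta_j$ is also a multiple of a drawn vector, at most three drawn vectors satisfy a nontrivial linear relation, a contradiction. So all $\zeta_i$ are multiples of a single $u\in U_w$.

Each nonzero term therefore equals $-1/\eta(w)$ and belongs to a form with $\varphi(w)\ne0$. There are at most $\eta(w)$ such terms, and hence $F(\zeta)\ge0$. ∎

Fix $L$, $G$ and $F$ as in Lemma 4.1. For a linear map $M\colon Y\to G$, write $M\pi=(M\pi_1,\dots,M\pi_k)$. Given $B\subseteq Y^k$, call $\pi\in B$ *isolated* under $M$ if $F(M\pi'-M\pi)>0$ for all $\pi'\in B$.

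The next lemma shows that few points are isolated, however large $B$ is. Its first step adapts the density-restoring partitions of Göös, Lovett, Meka, Watson and Zuckerman (2016) and Kothari et al. (2017) to linear forms. To avoid a loss in the exponent, we partition all of $B$ afresh each time more of $M$ is revealed.

**Lemma 4.2.** *There is a constant $C$, independent of $Y$, with the following property. For every $B\subseteq Y^k$, the expected number of isolated points under a uniformly random linear map $M\colon Y\to G$ is at most $C|Y|^{k^2/L}$.*

*Proof.* Put $\tau=|Y|^{-k/L}$ and $\omega=e^{2\pi\mathrm i/p}$. For $\gamma\in\mathbb F_p^k$, write $\gamma\cdot\pi=\sum_j\gamma_j\pi_j\in Y$.

*Step 1: spread sets.* For nonempty $S\subseteq Y^k$, let $K(S)$ be the subspace of all $\gamma$ for which $\gamma\cdot\pi$ is constant on $S$. Call $S$ *spread* if $|S|\ge2$ and, for every $\gamma\notin K(S)$, the map $\pi\mapsto\gamma\cdot\pi$ takes each value on at most $\tau|S|$ points of $S$. A spread set has $K(S)\ne\mathbb F_p^k$.

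Every set with more than $\tau^{-k}$ points contains a spread set. To see this, while some $\gamma$ violates the condition, restrict to the points where $\gamma\cdot\pi$ takes its most frequent value. Each restriction raises $\dim K$ and keeps more than a $\tau$-fraction of the points. So there are at most $k$ restrictions, and more than one point remains.

For every subset of $Y^k$, we can therefore fix in advance a partition into spread sets and a *remainder* of size at most $\tau^{-k}$.

Let $R$ be a subspace of the dual space $G^*$. Divide $B$ into at most $|G|^k$ classes according to the values $\chi(M\pi_j)$, for $\chi\in R$ and $j\in[k]$. Apply the fixed partition to each class, and call the result the *$R$-partition*. It depends on $M$ only through the functionals $\chi\circ M$ with $\chi\in R$.

Call a point *residual* if it lies in a remainder of the $R$-partition for some $R$. The number of subspaces $R$ does not depend on $Y$. Hence, for every $M$, there are at most $C_1\tau^{-k}$ residual points, where $C_1$ is independent of $Y$.

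*Step 2: an isolated point forces a large Fourier coefficient.* Let $S$ be a spread set of the $R$-partition. For $\xi\in(G^*)^k$, write $\xi(\zeta)=\sum_j\xi_j(\zeta_j)$ and
$$\beta_S(\xi)=\frac1{|S|}\sum_{\pi'\in S}\omega^{\xi(M\pi')}.$$
Call $\xi$ *trivial* for $(R,S)$ if it is a sum of terms $\gamma\otimes\chi$, each with $\chi\in R$ or $\gamma\in K(S)$. For trivial $\xi$, the value $\xi(M\pi')$ is constant on $S$.

For $\pi\in B$, let $E(\pi,R,\xi)$ be the event that the following three conditions hold:

- $\pi$ lies in a spread set $S$ of the $R$-partition;
- $\xi$ is nontrivial for $(R,S)$;
- $|\beta_S(\xi)|\ge|G|^{-k}$.

Suppose that $\pi$ is isolated and not residual, and that $\dim R\le kL$. We claim that $E(\pi,R,\xi)$ holds for some $\xi$.

Let $S$ be the spread set containing $\pi$, and choose $w\ne0$ orthogonal to $K(S)$. By Lemma 4.1(ii), there is a vector $u\in G$ annihilated by $R$ with $F(w\otimes u)=0$. Put $\zeta=M\pi+w\otimes u$. Since $\pi$ is isolated, no $\pi'\in S$ has $M\pi'=\zeta$. Fourier inversion gives
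$$\sum_{\xi\in(G^*)^k}\beta_S(\xi)\,\omega^{-\xi(\zeta)}=0 .$$
A trivial $\xi$ vanishes at $w\otimes u$, so its term equals $1$. As $\xi=0$ is trivial, the nontrivial terms sum to at most $-1$. There are fewer than $|G|^k$ of them, which proves the claim.

*Step 3: a large coefficient is unlikely.* Fix $\pi$, $R$ and $\xi$, and condition on the functionals $\chi\circ M$ with $\chi\in R$. This determines whether $\pi$ lies in a spread set, which set $S$ this is, and whether $\xi$ is trivial. Assume that $S$ exists and that $\xi$ is nontrivial.

Extend a basis of $R$ by $\chi_1,\dots,\chi_q$ to a basis of $G^*$. Up to terms that are constant on $MS$, we have $\xi=\sum_{l=1}^q\gamma^l\otimes\chi_l$, and some $\gamma^l$ lies outside $K(S)$. Under the conditioning, the functionals $\chi_l\circ M$ are independent and uniform in $Y^*$. For independent uniform $\pi',\pi''\in S$, it follows that
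$$\mathbb E\,|\beta_S(\xi)|^2=\Pr\big[\gamma^l\cdot\pi'=\gamma^l\cdot\pi''\text{ for all }l\big]\le\tau .$$
By Markov's inequality, the conditional probability of $E(\pi,R,\xi)$ is at most $|G|^{2k}\tau$.

*Step 4: iteration.* For a sequence $\xi^1,\dots,\xi^L\in(G^*)^k$, let $R_t$ be the span of all components of $\xi^1,\dots,\xi^t$. Thus $R_0=\{0\}$ and $\dim R_t\le kL$.

The event $E_t=E(\pi,R_{t-1},\xi^t)$ is determined by the functionals $\chi\circ M$ with $\chi\in R_t$. For a fixed point $\pi$ and a fixed sequence, Step 3 therefore gives
$$\Pr[E_1\cap\dots\cap E_L]\le(|G|^{2k}\tau)^L.$$

If $\pi$ is isolated and not residual, then $L$ applications of Step 2 produce a sequence for which all the events $E_t$ hold. There are $|G|^{kL}$ sequences and at most $|Y|^k$ points. So the expected number of isolated points that are not residual is at most
$$|Y|^k\,|G|^{3kL}\,\tau^L=|G|^{3kL}.$$
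Adding the at most $C_1\tau^{-k}=C_1|Y|^{k^2/L}$ residual points completes the proof. ∎

**Theorem 4.3.** *Fix $k$, $\theta$, $p$ and $\delta>0$. If $|Y|$ is large enough, then $\operatorname{xc}(D(Y))\ge|Y|^{k-\delta}$.*

*Proof.* Take $L=\lceil2k^2/\delta\rceil$. For a linear map $M\colon Y\to G$ and $a\in G^k$, consider the affine function
$$e\mapsto1+\sum_{\varphi\in\mathcal F}\sum_{t\in Y}g_\varphi\big(Mt-\varphi(a)\big)\,e_{\varphi,t}.$$
Its value at $e(\pi)$ is $F(M\pi-a)\ge0$. Apply Lemma 2.2 to the matrix with rows $(M,a)$ and columns $\pi$.

For every $M$ and $\pi$, the entry in row $(M,M\pi)$ and column $\pi$ is $F(0)=1$. It lies in some rectangle of the cover. That rectangle has no zero entry, so $\pi$ is isolated under $M$ in its column set.

Summing over the rectangles, averaging over $M$ and applying Lemma 4.2 gives
$$|Y|^k\le\big(\operatorname{xc}(D(Y))+1\big)\,C\,|Y|^{\delta/2}.$$
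The theorem follows. ∎

We can now prove the main result.

**Theorem 4.4.** *Let $\epsilon>0$. For each fixed $m$ below and infinitely many $n$, there are bounds, demands and unit costs $v$ with the following properties.*

*(a) For* Q *with $m\ge2$, the bounds are $\ell_{ij}=1$ and $c_{ij}=c$, and every formulation that is exact for $v$ has size at least $n^{m-1-\epsilon}$.*

*(b) For* P *with $m\ge4$, the bounds are $\ell_{ij}=0$ and $c_{ij}=c_i\in\{1,c\}$, all bounds and demands are at most $n$, and every formulation that is exact for $v$ has size at least $n^{m-2-\epsilon}$.*

*In particular, these lower bounds hold for perfect formulations.*

*Proof.* Take $(k,\theta)=(m-1,-1)$ in (a), and $(k,\theta)=(m-2,1)$ in (b). Let $Y=\mathbb F_p^b$. Represent the coordinates of $t\in Y$ by integers in $\{0,\dots,p-1\}$, and put
$$\iota(t)=\sum_{l=1}^bt_l\,(2p)^{l-1}.$$
The integers $t_l+\theta t'_l$ range over $2p-1$ consecutive values. Hence the integer $\iota(t)+\theta\iota(t')$ determines all of them, and so it determines $t+\theta t'\in Y$.

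Apply Proposition 3.2 with $N=(2p)^b$ and $T_1=\dots=T_k=\iota(Y)$. In the code of $\pi$, the variable $z_{jt}$ indicates whether $\pi_j=t$. With the conventions $s_{ij,-H}=1$ and $s_{ij,H+1}=0$, the difference $s_{ijh}-s_{ij,h+1}$ indicates whether $\pi_i+\theta\pi_j=h$.

Adding these differences over all $h$ that correspond to the same element of $Y$ shows that $D(Y)$ is an affine image of $Z$. By Corollary 3.4 and Theorem 4.3, for large $b$ every formulation that is exact for $v$ has size at least $|Y|^{k-\delta}$.

Finally, $n=O(N)=O\big(|Y|^{1+1/\log_2p}\big)$ for fixed $k$. Choose $\delta\in(0,1)$ and $p$ such that
$$\frac{k-\delta}{1+1/\log_2p}>k-\epsilon ,$$
and let $b\to\infty$. ∎

The corresponding upper bounds are Theorem 2.1 and Proposition A.1.

The optimal solutions in Proposition 3.2 satisfy all demand and assignment constraints with equality. Their convex hull therefore remains a face when these inequalities are reversed. For perfect formulations, Theorem 4.4 thus also holds for the packing version of P and the covering version of Q.

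## 5 Conclusion and further research

The factor $n^m$ in the decomposition of Grobben et al. (2025) cannot be avoided by a better linear formulation, apart from a bounded power of $n$. This already holds for Q with a single pair of bounds and for P with two sizes of suppliers. For one constraint and uniform bounds, the worst-case size of a perfect formulation is $\Theta(n^2)$.

Two gaps remain. The exponent for Q with uniform bounds lies between $m-1$ and $m+1$, and we know its exact value only for $m=1$, where it is $m+1$. Also, the lower bound of Theorem 2.3 concerns the whole convex hull. It does not exclude a subquadratic formulation for $m=1$ that depends on the order of the unit costs.

## A Appendix

The first bound is the usual formulation derived from a dynamic program (Martin, Rardin and Campbell, 1990).

**Proposition A.1.** *If all bounds and demands are at most $n$, then* P *has a perfect formulation of size $O(m(n+1)^{m+2})$.*

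*Proof.* For fixed $y$, the feasible amounts form an integral polytope. Hence $\operatorname{conv}(X)$ is the convex hull of the integer points of $X$.

Choose the values of $y_1,x_{11},\dots,x_{1m},y_2,\dots$ one at a time. A state records the position in this sequence, the current $y_i$, and the amount supplied so far to each constraint $j$, truncated at $d_j$. This gives an acyclic network with $O(mn(n+1)^m)$ nodes and at most $n+1$ arcs leaving each node.

The integer points of $X$ correspond to the paths from the initial state to the final states in which all demands are met. The polytope of unit flows on these paths has one inequality per arc and maps linearly onto $\operatorname{conv}(X)$. ∎

The second bound uses the algorithm of Eisenbrand, Hunkenschröder and Klein (2018). It solves an $n$-fold integer program with $r$ linking rows, $s$ local rows per block and matrix entries of absolute value at most $\Delta$ in time $(rs\Delta)^{O(r^2s+rs^2)}$ times a polynomial in the encoding length.

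**Proposition A.2.** *Problem* P *with uniform bounds can be solved in time $m^{O(m^2)}$ times a polynomial in the input size.*

*Proof.* Enumerate the values $b=\sum_iy_i$ that satisfy $c_jb\ge d_j$ for all $j$. If $c_j>\ell_j$, write
$$\max\{0,\;d_j-\ell_jb\}=a_j(c_j-\ell_j)+r_j,\qquad a_j\in\mathbb Z,\quad 0\le r_j<c_j-\ell_j .$$
Otherwise put $a_j=r_j=0$.

Since $v\ge0$, some optimal solution with $b$ selected items has the following form in each constraint $j$. Exactly $a_j$ items are raised to $c_j$, one item is raised to $\ell_j+r_j$ if $r_j>0$, and the other selected items stay at $\ell_j$.

Each item thus takes one of $1+3^m$ options: it is not selected, or it has one of three roles in each constraint. Use one binary variable per item and option, and one local equation per item. The required counts give $2m+1$ linking equations with $0/1$ coefficients. This is an $n$-fold integer program with $r=2m+1$ and $s=\Delta=1$, so the stated algorithm gives the bound. ∎
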